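# THE CRITICAL ρ-MIXING RATE FOR MOMENTS OF HISTOGRAM BASED ENTROPY STATISTICS

Claude

*Autonomous unpublished manuscript*

Key Words: Cell counts; dependent samples; entropy estimation; histogram; moment inequality; $\rho$-mixing.

## ABSTRACT

For independently and identically distributed (IID) samples, the analysis of the histogram based entropy estimator uses moment bounds for a quadratic and a cubic statistic of the cell counts. Lim (2007) asked which $\rho$-mixing rate keeps these moments below a constant multiple of their IID values. We answer this question for stationary samples in the setting where it was posed: the density has tails of order $|x|^{-\alpha}$, $\alpha>1$, and the bin width lies between $n^{-1+\delta}$ and $n^{-\delta}$. With $\kappa=1-\delta+\delta/\alpha$, the critical rate for the $2k$-th moments is $n^{-k\kappa/2}$. For every slower power we construct a process whose moments are too large by a power of $n$ along a subsequence, and we prove that every faster power suffices. Hence a mixing rate guarantees the bounds for all $k$ if and only if it is faster than every power. When the density is uniform and there are $n^\kappa$ cells, $0<\kappa<1$, the same results hold for the central moments of the entropy estimator itself.

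MATHEMATICS SUBJECT CLASSIFICATION: Primary 62G20; Secondary 60G10, 60E15.

## 1. INTRODUCTION

The differential entropy $\mathbf H(f)=-\int f\log f$ appears in tests of fit, source separation and coding, and it often has to be estimated from a time series. Let $X_1,\dots,X_n$ have a common density $f$ on $\mathbb R$. Let $N_i$ count the observations in the cell $A_i=((i-1)h,ih]$, and put $p_i=\int_{A_i}f$ and $\lambda_i=np_i$. The histogram based estimator is

$$\mathbf H_n=-\sum_i\frac{N_i}{n}\log\frac{N_i}{nh}=-\sum_i\frac{N_i}{n}\log\frac{p_i}{h}-D_n,\qquad D_n=\frac1n\sum_iN_i\log\frac{N_i}{\lambda_i}.\tag{1}$$

Thus $\mathbf H_n$ is a sample mean minus a remainder $D_n$. Expanding the logarithm in $D_n$ over a set $B$ of cells leads to

$$Z_{m-1}=\sum_{i\in B}\big\{(N_i-\lambda_i)^m-E(N_i-\lambda_i)^m\big\},\qquad m=2,3.\tag{2}$$

For equiprobable cells, $Z_1$ is a multiple of the centered Pearson statistic.

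For IID samples, Györfi and van der Meulen (1987) study the consistency of truncated versions of $\mathbf H_n$. Hall and Morton (1993), building on Hall (1990), obtain $\sqrt n$-consistency. Lim (2007) studies consistency under $\phi$-mixing and proposes to extend Hall's argument to $\rho$-mixing samples. His proposal needs the moments of each $N_i-\lambda_i$, and all even moments of $Z_1$ and $Z_2$, to be of their IID order. He checks the first requirement by an upper bound, and we read the second in the same one-sided way. He leaves open which mixing rate gives the second.

For a single cell, any polynomial rate suffices by the inequality of Shao (1995). Adding such bounds over $K$ comparable cells gives $K$ where independence gives $\sqrt K$. Moment bounds for degenerate $U$-statistics are known under absolute regularity (Yoshihara, 1976), which $\rho$-mixing does not imply, and under strong mixing for kernels with a continuity property (Dehling and Wendler, 2010). We know of no earlier result that identifies the $\rho$-mixing rate needed when the number of cells grows.

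This paper shows that, with $K\asymp n^\kappa$ effective cells, $\kappa<1$, the critical rate for the $2k$-th moments is $n^{-k\kappa/2}$. We prove this for $Z_1$ and $Z_2$ under Lim's conditions, and for $\mathbf H_n$ when $f$ is uniform. The lower bound comes from a process that repeats a long block with a small probability $\theta$. A repetition moves the statistic by about $\sqrt K$ IID standard deviations, while the maximal correlation is only of order $\sqrt\theta$. The $2k$-th moment is therefore inflated by about $\rho^2K^k$. The matching upper bound has to gain the factor $\rho^2$, although one use of the covariance inequality gains only $\rho$. We obtain it by alternating forward and backward martingale approximations over several scales.

Section 2 collects the lemmas. Section 3 states the main results and proves the upper bounds. Section 4 constructs the example, and Section 5 discusses the scope of the results.

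## 2. PRELIMINARIES

Let $\{X_t\}_{t\in\mathbb Z}$ be strictly stationary with marginal law $\mu$. Put $\mathcal F_t=\sigma(X_s:s\le t)$ and $\mathcal G_t=\sigma(X_s:s>t)$.

**Definition 1.** *Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square integrable $\mathcal A$-measurable and $\mathcal B$-measurable variables. The $\rho$-mixing coefficients are $\rho(j)=\rho(\mathcal F_0,\mathcal G_{j-1})$, $j\ge1$.*

Throughout this section we assume, for some $a>0$, that

$$\rho(j)\le C_0j^{-a}.\tag{3}$$

Time intervals are sets of integers, and $J<J'$ means that $J$ precedes $J'$. The Euclidean norm is $|\cdot|$. For a random matrix $\xi$ put $\|\xi\|_p=\{E\operatorname{tr}(\xi^T\xi)^{p/2}\}^{1/p}$. For a column vector this is $(E|\xi|^p)^{1/p}$.

The first lemma is Theorem 1.1 of Shao (1995), specialized to (3).

**Lemma 1.** *Let $J_1<\dots<J_M$, and let $\xi_\nu$ be a centered real function of $(X_t)_{t\in J_\nu}$. For $p\ge2$ there is $C=C(p,a,C_0)$ such that*

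$$\Big\|\max_{l\le M}|\xi_1+\dots+\xi_l|\Big\|_p\le C\Big(M^{1/2}\max_\nu\|\xi_\nu\|_2+M^{1/p}\max_\nu\|\xi_\nu\|_p\Big).\tag{4}$$

Suppose the $\xi_\nu$ have at most two distinct laws. Then (4) extends to vectors of any dimension: apply it to their inner products with a standard Gaussian vector and average. Also, treating the two laws separately, we have for real $\xi_\nu$ that need not be centered

$$\Big\|\sum_\nu(\xi_\nu-E\xi_\nu)\Big\|_p\le C\Big\|\Big(\sum_\nu\xi_\nu^2\Big)^{1/2}\Big\|_p.\tag{5}$$

The next lemma is the matrix form of a known interpolation argument (see Bradley and Bryc, 1985).

**Lemma 2.** *If the random matrix $\xi$ is $\mathcal B$-measurable and $p\ge2$, then $\|E(\xi|\mathcal A)-E\xi\|_p\le2\rho(\mathcal A,\mathcal B)^{2/p}\|\xi\|_p$.*

*Proof.* The map $\xi\mapsto E(\xi|\mathcal A)-E\xi$ has norm at most $\rho(\mathcal A,\mathcal B)$ for $p=2$, entry by entry, and at most 2 for $p=\infty$. Apply the Riesz–Thorin theorem for noncommutative $L^p$ spaces (Pisier and Xu, 2003). □

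For the rest of the section fix $q\ge2$, an integer $m\ge1$, and $0<\tau<\min(1,4a/q)$. Lowering $a$ if necessary, assume $\beta=2a/q\in(\tau/2,1/2)$. Put

$$\gamma=\min\big\{\beta-\tau/2,\ (1-\tau)\min(\beta,1/q)\big\},\qquad\eta=\gamma/10.$$

Let $A_1,\dots,A_K$ be any disjoint measurable sets, with $K\le n^\tau$. Given functions $u_i$ and numbers $\lambda_i$, define $Y_i(J)$ by

$$Y_i(J)=\lambda_i^{-1/2}\sum_{t\in J}\{u_i(X_t)-Eu_i(X_t)\},\qquad |u_i|\le \mathrm I_{A_i},\quad\lambda_i\ge\max\{1,n\mu(A_i)\}.\tag{6}$$

Write $Y(J)=(Y_i(J))_{i\le K}$ and $Y(t)=Y((0,t])$. Constants may depend on $q,m,\tau,a,C_0$ and on the order of a moment.

We say that $\xi$ has *bounded moments* if $\|\xi\|_p\le C_p$ for all $p$. We write $\xi\prec c$ if $\|\xi\|_p\le C_{p,\epsilon}n^\epsilon c$ for all $p$ and all $\epsilon>0$. This relation is preserved by products and by maxima of polynomially many variables. All variables below are bounded by fixed powers of $n$, as are the reciprocals of all bounds $c$. Hence, by Hölder's inequality, $\xi\prec c$ and $\|\xi'\|_p\prec c'$ imply $\|\xi\xi'\|_p\prec cc'$.

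The $A_i$ are disjoint, so $E|\langle v,Y(1)\rangle|^p\le2^p/n$ for $|v|\le1$, and $E|Y(1)|^p\le2^pn^{-1}\sum_i\lambda_i^{1-p/2}$. Lemma 1 gives, for $J\subset(0,n]$,

$$E\langle v,Y(J)\rangle^2\le C|J|/n,\tag{7}$$

$$\|Y(J)\|_p\le C\Big\{(K|J|/n)^{1/2}+(K|J|/n)^{1/p}\big(\min_i\lambda_i\big)^{1/p-1/2}\Big\}.\tag{8}$$

It also shows that $\max_{t\le n}|\langle v,Y(t)\rangle|$ has bounded moments. So does $\sum_J\langle v,Y(J)\rangle^2$ for any fixed family of disjoint intervals in $(0,n]$: attach independent random signs to the intervals and apply (4) given the signs.

We compute in the algebra of polynomials in $z$ modulo $z^{m+1}$, identifying an element with its vector of coefficients. There $\exp(x)$ and $\log(1+x)$ are polynomial maps of the elements $x$ without constant term. Put

$$\psi_i(\ell)=\log Ee^{zY_i(\ell)},\qquad\zeta_i(J)=\exp\big\{zY_i(J)-|J|\psi_i(n)/n\big\},\qquad\zeta_i(t)=\zeta_i((0,t]).$$

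The $\psi_i(\ell)$, $\ell\le n$, are bounded, and $\zeta_i$ is multiplicative over adjacent intervals. This normalization is the one that generates Appell polynomials (Avram and Taqqu, 1987). It makes $\zeta=(\zeta_i)_{i\le K}$ nearly a martingale in both directions of time.

**Lemma 3.** *For $J=(s,t]\subset(0,n]$, both $\|E(\zeta(J)-1|\mathcal F_s)\|_q$ and $\|E(\zeta(J)-1|\mathcal G_t)\|_q$ are $\prec n^{-\gamma}$.*

*Proof.* By stationarity and time reversal, it suffices to treat $J=(0,\ell]$ and $\mathcal F_0$. Put $\xi_i(J)=e^{zY_i(J)}$ and $s_l=\min(2^l-1,\ell)$. Then

$$\xi(J)-1=\sum_{l\ge0}\big\{\xi((s_l,\ell])-\xi((s_{l+1},\ell])\big\}.$$

The $l$-th term depends only on $X_t$, $t\ge2^l$. Its $i$-th coordinate is bounded by $\Theta|Y_i((s_l,s_{l+1}])|$, where $\Theta\prec1$. Let $g$ run over the powers of two up to $n$. Lemma 2 and (8) give

$$\|E(\xi(J)|\mathcal F_0)-E\xi(J)\|_q\prec\sum_gg^{-\beta}\big\{(Kg/n)^{1/2}+(Kg/n)^{1/q}\big\}\prec n^{-\gamma}.$$

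Indeed, a summand is at most $2K^{1/2}n^{-\beta}$ if $Kg\ge n$, and at most $2(K/n)^{\min(\beta,1/q)}$ otherwise. Since $\zeta_i(J)$ is $\xi_i(J)$ times a bounded nonrandom factor, it remains to bound $E\zeta(J)-1$.

The same argument for one coordinate, in $L^2$, gives

$$\|E(\xi_i(J)|\mathcal F_0)-E\xi_i(J)\|_2\prec\sum_gg^{-a}(g/n)^{1/2}\prec n^{-\beta}.$$

Multiply by $\xi_i((-\ell',0])$, take expectations, and take logarithms. The function $e(\ell)=\psi_i(\ell)-\ell\psi_i(n)/n$ then satisfies

$$|e(\ell+\ell')-e(\ell)-e(\ell')|\le\epsilon_n\prec n^{-\beta}\qquad(\ell+\ell'\le n).$$

Let $e^*=\max_{\ell\le n}|e(\ell)|$. Since $e(n)=0$, some $\ell\le n/2$ has $|e(\ell)|\ge e^*-\epsilon_n$. Also $2|e(\ell)|\le e^*+\epsilon_n$, so $e^*\le3\epsilon_n$. As $E\zeta_i(J)=\exp e(|J|)$, we get $|E\zeta(J)-1|\prec K^{1/2}n^{-\beta}\le n^{-\gamma}$. □

Let $M\le n$ be a power of two. Starting from $(0,n]$, repeatedly cut every interval of length $\ell$ into pieces of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. This gives a partition $\mathcal P(M)$ into intervals $J_\nu=(t_{\nu-1},t_\nu]$, $\nu\le M$, of length $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$. Put

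$$Y_{i\nu}=Y_i(J_\nu),\qquad T_\nu=Y(J_\nu)Y(J_\nu)^T,\qquad\Theta_i=\Big\{1+\max_{t\le n}|Y_i(t)|+\Big(\sum_\nu Y_{i\nu}^2\Big)^{1/2}\Big\}^m.$$

Each $\Theta_i$ has bounded moments.

Call $F=(F_i)_{i\le K}$ *admissible* if each $F_i(t)$ is a polynomial in $(Y_i(t),t/n)$ of degree at most $m$, with bounded nonrandom coefficients. The coefficients of $\zeta_i(t)$ and $\zeta_i(t)^{-1}$ are of this form. Taking divided differences,

$$F_{i\nu}:=F_i(t_\nu)-F_i(t_{\nu-1})=\chi_{i\nu}Y_{i\nu}+O(\Theta_i/M),\qquad|\chi_{i\nu}|\le C\Theta_i,\tag{9}$$

where $\chi_{i\nu}$ is a polynomial in $Y_i(t_{\nu-1})$, $Y_i(t_\nu)$ and $t_{\nu-1}/n$.

Let $G$ run over the dyadic blocks of $\{1,\dots,M\}$. If $\chi_\nu$ denotes $\chi_{i\nu}$ or $\chi_{i\nu}\chi_{j\nu}$, then

$$\chi_\nu=\sum_{G\ni\nu}\chi_G,\qquad\sum_G\chi_G^2\prec1.\tag{10}$$

To see this, let $\chi_G$ be the value at the first index of $G$ minus the value at the first index of its parent, and let $\chi_G=\chi_1$ for the root. In each of the $O(\log n)$ generations, these differences are bounded, up to a factor $\prec1$, by increments of $Y_i$, $Y_j$ and $t/n$ over families of disjoint intervals. The sums of squares of such increments have bounded moments.

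The next lemma is a mixing counterpart of the noncommutative Rosenthal inequality (Junge and Xu, 2003).

**Lemma 4.** *For admissible $F$, the $K\times M$ matrix $(F_{i\nu})$ satisfies $\|(F_{i\nu})\|_{\rm op}^2\prec1+K/M$.*

*Proof.* First take $F=Y$, and fix an even $p$. Let $x$ and $y$ be sums of the $T_\nu$ over two index sets, the second beginning at least $g$ after the first ends. Suppose $\|x\|_p,\|y\|_p\le c$. Every mixed word in $(x+y)^p$ contains, cyclically, the factor $xy=x^{1/2}(x^{1/2}y^{1/2})y^{1/2}$. By Hölder's inequality,

$$\|x+y\|_p^p\le2c^p+2^pc^{p-1}\|x^{1/2}y^{1/2}\|_p.$$

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(y^{1/2}xy^{1/2})^{p/2}\le\operatorname{tr}x^{p/2}y^{p/2}$. Apply the bound $s^{p/2}t^{p/2}\le\epsilon t^p+\epsilon^{-1}s^{p-1}t$, valid for $0<\epsilon<1$, to the eigenvalues $s$ of $x$ and $t$ of $y$. By (7), $\|Ey\|_p\le CK^{1/p}$, so Lemma 2 gives

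$$\|x^{1/2}y^{1/2}\|_p^p\le\epsilon c^p+\epsilon^{-1}E\operatorname{tr}x^{p-1}y\le\epsilon c^p+\epsilon^{-1}c^{p-1}\big\{CK^{1/p}+2\rho(g)^{2/p}c\big\}.$$

Choose $\epsilon$ small, and then the constants $g$ and $C_1$ large. It follows that $\|x+y\|_p\le3^{1/p}c$ whenever $c\ge C_1K^{1/p}$.

By (8), $\|T_\nu\|_p\le C(1+K/M)$. Doubling at most $\log_2M$ times within each residue class modulo $g$, we obtain $\|\sum_\nu T_\nu\|_p\le Cn^{3/p}(1+K/M)$. Since $p$ is arbitrary, this proves the case $F=Y$.

In general, the error matrix in (9) has squared Euclidean norm $\prec K/M$. For every unit vector $v$, (10) gives

$$\sum_\nu\Big(\sum_iv_i\chi_{i\nu}Y_{i\nu}\Big)^2\le C\log(2n)\sum_G\sum_{\nu\in G}\Big(\sum_iv_i\chi_{iG}Y_{i\nu}\Big)^2\le C\log(2n)\,\|(Y_{i\nu})\|^2_{\rm op}\max_i\sum_G\chi_{iG}^2.$$

This proves the lemma. □

The last lemma treats the finest scale, where no factor $n^\epsilon$ may be lost.

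**Lemma 5.** *Suppose $|w|=1$, $\max_i|w_i|\le n^\eta K^{-1/2}$ and $M\ge Kn^{3\eta}$. For admissible $F$, the following have bounded moments:*

$$Q=\sum_{i,j}|w_iw_j|\Big(\sum_\nu F_{i\nu}F_{j\nu}\Big)^2,\qquad Q'=\sum_\nu\Big(\sum_i|w_i|\Theta_iY_{i\nu}^2\Big)^2.$$

*Proof.* The quantity $Q^{1/4}$ is the Schatten 4-norm of the matrix $(|w_i|^{1/2}F_{i\nu})$. The error term in (9) alone gives $Q\le CM^{-2}(\sum_i|w_i|\Theta_i^2)^2$, which has bounded moments. So we may replace $F_{i\nu}$ by $\chi_{i\nu}Y_{i\nu}$. By the triangle inequality we may also treat the following two classes of indices separately.

*Indices with $\lambda_i\ge M/K$.* On these coordinates (8) gives $\|Y(J_\nu)\|_p\le C(K/M)^{1/2}$. Hence $Q'\prec n^{2\eta}K/M\le n^{-\eta}$.

Write $T_\nu=\Gamma_\nu+\widetilde T_\nu$ with $\Gamma_\nu=ET_\nu$. By (7), $\|\Gamma_\nu\|_{\rm op}\le C/M$. The contribution of the $\Gamma_\nu$ to $Q$ therefore has $L^p$ norm at most

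$$CM\sum_\nu\sum_{i,j}|w_iw_j|\Gamma_{\nu,ij}^2\le CM\sum_\nu\sum_iw_i^2\sum_j\Gamma_{\nu,ij}^2\le C.$$

For the centered part, use (10), the Cauchy–Schwarz inequality and the vector form of (4):

$$\sum_{i,j}\Big(\sum_\nu\chi_{i\nu}\chi_{j\nu}\widetilde T_{\nu,ij}\Big)^2\le\max_{i,j}\sum_G\chi_{ij,G}^2\cdot\sum_G\Big|\sum_{\nu\in G}\widetilde T_\nu\Big|^2\prec K^2/M.$$

Its contribution to $Q$ is thus $\prec n^{-\eta}$.

*Indices with $\lambda_i<M/K$.* Here $\sum_i\lambda_i\le M$. Write $Q=\sum_{\nu,\nu'}(\sum_i|w_i|F_{i\nu}F_{i\nu'})^2$ and apply Minkowski's inequality in $\nu'$. This gives

$$Q+Q'\le C\sum_\nu\Big(\sum_i|w_i|\Theta_i^3|Y_{i\nu}|\Big)^2.$$

Let $N_{i\nu}$ count the visits to $A_i$ during $J_\nu$. Then $|Y_{i\nu}|\le\lambda_i^{-1/2}(N_{i\nu}+2\lambda_i/M)$. The terms $2\lambda_i/M$ contribute at most $CM^{-1}\sum_i\lambda_i\le C$ in $L^p$.

Put $c_i=|w_i|\lambda_i^{-1/2}$. Order the indices so that $c_i$ is nonincreasing, and let $c_i=0$ after the last one. Number the visits during $J_\nu$ as $l=1,2,\dots$ in increasing order of their index $i(l)$. Since $\sum l^{-2}\le2$,

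$$\Big(\sum_lc_{i(l)}\Theta_{i(l)}^3\Big)^2\le\sum_lc_{i(l)}^2\big(\Theta_{i(l)}^{12}+l^4\big)\le\sum_ic_i^2\Theta_i^{12}N_{i\nu}+\sum_i(c_i^2-c_{i+1}^2)\bar N_{i\nu}^5,$$

where $\bar N_{i\nu}=\sum_{j\le i}N_{j\nu}$. After summation over $\nu$, the first term has bounded moments, because $\lambda_i^{-1}\sum_\nu N_{i\nu}$ does.

Put $\bar\lambda_i=\sum_{j\le i}\lambda_j\in[1,M]$. Lemma 1 gives $E\bar N_{i\nu}^p\le C\bar\lambda_i/M$, and a second application gives $\|\sum_\nu\bar N_{i\nu}^5\|_p\le C\bar\lambda_i$. Finally, $\sum_i(c_i^2-c_{i+1}^2)\bar\lambda_i=\sum_ic_i^2\lambda_i\le1$. □

## 3. MOMENTS OF HISTOGRAM BASED ENTROPY STATISTICS

Write $E_{\rm I}$ for expectation under IID sampling from $f$, each statistic then being centered at its IID mean. For integers $k\ge1$ we define a moment ratio $R_{n,k}$ in two settings.

**Setting A.** The density $f$ is bounded, with $f(x)\sim c_1x^{-\alpha_1}$ and $f(-x)\sim c_2x^{-\alpha_2}$ as $x\to\infty$. Here $c_1,c_2>0$ and $\alpha=\min(\alpha_1,\alpha_2)>1$. The conditions in Lim (2007, Section 5) imply this. Fix $\delta\in(0,1/2)$ and put $\kappa=1-\delta+\delta/\alpha$. For $Z=Z_1$ or $Z=Z_2$, let

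$$R_{n,k}=\sup_{h,B}\ E|Z|^{2k}\big/E_{\rm I}|Z|^{2k}.$$

The supremum is over integers $1/h\in[n^\delta,n^{1-\delta}]$ and all sets $B$ of cells with $\sum_{i\in B}\lambda_i\ge1$.

**Setting B.** The density is uniform on $(0,1]$, $\kappa\in(0,1)$, $1/h=\lfloor n^\kappa\rfloor$, and

$$R_{n,k}=E|\mathbf H_n-E\mathbf H_n|^{2k}\big/E_{\rm I}|\mathbf H_n-E_{\rm I}\mathbf H_n|^{2k}.$$

A *rate* is a nonincreasing sequence $r(j)\in(0,1]$ that tends to zero.

**Theorem 1.** *The following hold in both settings.*

(i) *Let $r$ be a rate with $\limsup_jj^br(j)=\infty$ for some $b>0$. There is a stationary process with marginal density $f$ and $\rho(j)\le r(j)$ for all $j$, such that for every $k$*

$$\limsup_{n\to\infty}\ R_{n,k}\big/n^{k\kappa-2b}=\infty.$$

(ii) *Let a stationary process with marginal density $f$ satisfy (3). If $a>k\kappa/2$, then $R_{n,k}=O(1)$. Otherwise $R_{n,k}=O(n^{k\kappa-2a+\epsilon})$ for every $\epsilon>0$.*

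For $r(j)=j^{-a}$, every $b>a$ is allowed in (i). Thus neither the threshold $k\kappa/2$ nor the exponent $k\kappa-2a$ in (ii) can be lowered. Taking $k\ge2b/\kappa$ in (i), we obtain the answer to Lim's question.

**Corollary 1.** *In either setting, a rate $r$ guarantees $R_{n,k}=O(1)$, for all $k$ and all stationary processes with marginal density $f$ and $\rho\le r$, if and only if $r(j)=O(j^{-a})$ for every $a>0$.*

Part (i) is proved in Section 4. Part (ii) rests on the following inequality.

**Theorem 2.** *Assume (3). Let $q\ge2$, let $m\ge1$ be an integer, and let $0<\tau<\min(1,4a/q)$. Define $Y_1,\dots,Y_K$ by (6), for any number $K$ of disjoint sets. Then for all $w\in\mathbb R^K$,*

$$\Big\|\sum_iw_i\big\{Y_i(n)^m-EY_i(n)^m\big\}\Big\|_q\le C\big(1+Kn^{-\tau}\big)^{1/2}|w|,$$

*where $C$ depends only on $q,m,\tau,a$ and $C_0$.*

*Proof.* We may assume that $n$ is large. Splitting the indices into at most $1+2Kn^{-\tau}$ groups and using the Cauchy–Schwarz inequality, we may also assume $K\le n^\tau$ and $|w|=1$.

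The indices with $|w_i|\le1/n$ contribute at most $CK/n$. The others fall into at most $1+1/\eta$ classes, in each of which the $|w_i|$ differ by a factor of at most $n^\eta$. We treat one class, call its size $K$, and renormalize. Then $|w|=1$ and $\max_i|w_i|\le n^\eta K^{-1/2}$.

Let $d$ be a power of two in $[n^\eta,2n^\eta)$. Let $M=d^{j_*}$ be the least power of $d$ with $M\ge Kn^{3\eta}$. Then $M\le2Kn^{4\eta}\le n$ and $j_*\le1/\eta$. Put $\mathcal P_j=\mathcal P(d^j)$ for $0\le j\le j_*$.

*Decomposition.* Let $\Lambda_i(x)$ be $m!$ times the coefficient of $z^m$ in $e^{\psi_i(n)}x$, and put

$$\Phi(J)=\sum_iw_i\Lambda_i(\zeta_i(J)-1).$$

The sum in the theorem is $\Phi((0,n])$. For $J=(s,s']<J'=(t,t']$ put

$$\begin{aligned}W(J,J')&=\sum_iw_i\Lambda_i\big[\{\zeta_i(J)-1\}\,\zeta_i((s',t])\,\{\zeta_i(J')-1\}\big]\\&=\sum_iw_i\Lambda_i\big[\{\zeta_i(s)^{-1}-\zeta_i(s')^{-1}\}\{\zeta_i(t')-\zeta_i(t)\}\big].\end{aligned}\tag{11}$$

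By the first line, $W(J,J')$ depends only on the observations in $(s,t']$. By the second, it is additive in each interval.

For $I\in\mathcal P_{j-1}$, let $V_I$ be the sum of $W(J,J')$ over its children $J<J'$ in $\mathcal P_j$. Expand the product of the factors $1+\{\zeta_i(J)-1\}$ over the children, and group the terms by their first and last factors. This shows that $\Phi(I)=V_I+\sum_{J\subset I}\Phi(J)$. Hence

$$\Phi((0,n])=\sum_{j<j_*}\sum_{I\in\mathcal P_j}V_I+\sum_{J\in\mathcal P_{j_*}}\Phi(J).$$

At each level the law of a summand depends only on the length of its interval. The left side has mean zero, so by (5) it suffices to prove

$$\Big\|\Big(\sum_{I\in\mathcal P_j}V_I^2\Big)^{1/2}\Big\|_q\le C\quad(j<j_*),\qquad\Big\|\Big(\sum_{J\in\mathcal P_{j_*}}\Phi(J)^2\Big)^{1/2}\Big\|_q\le C.\tag{12}$$

*The finest level.* For $J\in\mathcal P_{j_*}$,

$$\Lambda_i(\zeta_i(J)-1)=b_iY_i(J)+O\big(\Theta_i\{Y_i(J)^2+1/M\}\big)$$

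with bounded nonrandom $b_i$. The sum of squares of the linear parts has bounded moments, as noted after (8). The quadratic parts give $Q'$ of Lemma 5. The terms $1/M$ give $M^{-1}(\sum_i|w_i|\Theta_i)^2$, which has bounded moments since $K\le M$. This proves the second bound in (12).

Put $\Psi_j=\{\sum_{J<J'\text{ in }\mathcal P_j}W(J,J')^2\}^{1/2}$. By (11), $W(J_\nu,J_{\nu'})$ is a sum of $m+1$ expressions $\sum_iw_iF_{i\nu}F'_{i\nu'}$ with admissible $F$ and $F'$. Expanding the square gives

$$\sum_{\nu,\nu'}\Big(\sum_iw_iF_{i\nu}F'_{i\nu'}\Big)^2\le\tfrac12\{Q(F)+Q(F')\}.$$

Thus $\|\Psi_{j_*}\|_q\le C$ by Lemma 5.

*Passing between levels.* For $J<J'=(t,t']$ in $\mathcal P_j$, put $\overline W(J,J')=E(W(J,J')|\mathcal F_t)$. It is obtained from the second line of (11) by replacing $\zeta_i(t')-\zeta_i(t)$ with $\zeta_i(t)E(\zeta_i(J')-1|\mathcal F_t)$. Apply Lemma 4 to the coefficients of $\zeta_i(\cdot)^{-1}$, and Lemma 3 to the conditional expectation. For each $J'$ this gives

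$$\Big\|\Big(\sum_{J:\,J<J'}\overline W(J,J')^2\Big)^{1/2}\Big\|_q\prec(1+Kd^{-j})^{1/2}\,n^\eta K^{-1/2}\,n^{-\gamma}.$$

Summing the squares over the $d^j\le M$ intervals $J'$, we get

$$\Big\|\Big(\sum_{J<J'}\overline W(J,J')^2\Big)^{1/2}\Big\|_q\prec n^{3\eta-\gamma}.\tag{13}$$

Exchanging the roles of the two factors in (11) gives the same bound for $E(W(J,J')|\mathcal G_{s'})$, where $J=(s,s']$.

Burkholder (1988) shows that martingale differences $\xi_l$ in a Hilbert space satisfy $\|\sum\xi_l\|_q\le(q-1)\|(\sum|\xi_l|^2)^{1/2}\|_q$. So adapted vectors $\xi_l$ with one-step conditional means $\bar\xi_l$ satisfy

$$\Big\|\sum\xi_l\Big\|_q\le C\Big\|\Big(\sum|\xi_l|^2\Big)^{1/2}\Big\|_q+C\Big\|\Big(\sum|\bar\xi_l|^2\Big)^{1/2}\Big\|_q+\Big\|\sum\bar\xi_l\Big\|_q.\tag{14}$$

We use (14) in both directions of time, in the spirit of Lyons and Zheng (1988). Let $\hat J\in\mathcal P_{j-1}$ be the parent of $J\in\mathcal P_j$, and let $e_J$ be orthonormal vectors indexed by intervals. Define

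$$\xi_{J'}=\sum_{J:\,J<J'}W(J,J')\,e_{\hat J}\otimes e_{\hat J'},\qquad\xi^*_J=\sum_{J':\,J'>J}W(J,J')\,e_{\hat J}\otimes e_{J'}.$$

The first sequence is adapted to $\{\mathcal F_t\}$. The second, read backwards, is adapted to $\{\mathcal G_s\}$. Moreover,

$$\Big|\sum\xi_{J'}\Big|^2=\Psi_{j-1}^2+\sum_{I\in\mathcal P_{j-1}}V_I^2,\qquad\sum|\xi_{J'}|^2=\Big|\sum\xi_J^*\Big|^2,\qquad\sum|\xi^*_J|^2=\Psi_j^2.$$

Each parent has $d$ children. By the Cauchy–Schwarz inequality and (13), the last two terms of (14) are $\prec d\,n^{3\eta-\gamma}\le2n^{-6\eta}$ for both sequences. Therefore

$$\Big\|\Big(\Psi_{j-1}^2+\sum_{I\in\mathcal P_{j-1}}V_I^2\Big)^{1/2}\Big\|_q\le C\|\Psi_j\|_q+C.$$

There are at most $1/\eta$ levels, so downward induction from $j_*$ proves the first bound in (12). □

*Proof of Theorem 1 (ii).* Put $q=2k$. Take $\tau=\kappa$ if $a>k\kappa/2$, and $\tau$ slightly below $2a/k$ otherwise. It suffices to show $R_{n,k}\le C(1+n^{\kappa-\tau})^k$ for large $n$. Write $S_i=N_i-\lambda_i$.

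*Setting A.* Since $f(x)\le C(1+|x|)^{-\alpha}$, we have $\max_ip_i\to0$ and

$$\sum_i\min(1,\lambda_i)\le Ch^{-1}(nh)^{1/\alpha}\le Cn^\kappa.\tag{15}$$

Let $Z=Z_{m-1}$ and $\sigma^2=\sum_{i\in B}(\lambda_i^m+\lambda_i)$. For the cells of $B$ with $\lambda_i\ge1$, apply Theorem 2 with $u_i=\mathrm I_{A_i}$ and $w_i=\lambda_i^{m/2}$.

Collect the other cells of $B$ into groups. Each group has expected count at most 2, and all but one have expected count at least 1. The number of groups is at most $\min(2\sigma^2,Cn^\kappa)$. Let $\omega_i$ be IID, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. For a group $G$ and $m=2,3$,

$$\sum_{i\in G}S_i^m=2^{m-1}E_\omega\Big(\sum_{i\in G}\omega_iS_i\Big)^m.$$

Apply Theorem 2 with $u_G=\sum_{i\in G}\omega_i\mathrm I_{A_i}$ and $\lambda_G=2$, and average over $\omega$. Together the two bounds give

$$\|Z\|_{2k}\le C(1+n^{\kappa-\tau})^{1/2}\sigma.\tag{16}$$

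It remains to show $E_{\rm I}Z^2\ge c\sigma^2$. The Hoeffding component of $Z$ of order $m$ has variance

$$\frac{m!\,n!}{(n-m)!}\sum_{i,j\in B}\big(p_i\mathrm I_{\{i=j\}}-p_ip_j\big)^m\ge c\sum_{i\in B}\lambda_i^m,\tag{17}$$

because the terms with $i\ne j$ total at most $(\sum_Bp_i^m)^2=o(\sum_Bp_i^m)$ in absolute value.

Put $\pi=\sum_Bp_i$. If $\pi>1/2$, then (15) gives $\sum_B\lambda_i^m\ge\frac12\sum_B\lambda_i$, and (17) suffices. If $\pi\le1/2$, let $S=\sum_BS_i$. Since $E_{\rm I}(S|S_i)=S_i(1-\pi)/(1-p_i)$,

$$E_{\rm I}ZS\ge\tfrac12\sum_BE_{\rm I}S_i^{m+1}\ge c\sum_B\lambda_i,\qquad E_{\rm I}S^2\le\sum_B\lambda_i.$$

Hence $E_{\rm I}Z^2\ge c^2\sum_B\lambda_i$. With (17), this completes Setting A.

*Setting B.* Put $K=1/h$, $\lambda=n/K$ and $Y_i=S_i/\sqrt\lambda$. Then $-n\mathbf H_n=\lambda\sum_ig(Y_i/\sqrt\lambda)$, where $g(x)=(1+x)\log(1+x)-x$. For $m\ge2$, the Taylor polynomial of $g$ of degree $m$ has error at most $C|x|^{m+1}$ on $[-1,\infty)$. Thus

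$$-n\mathbf H_n=\sum_{j=2}^m\frac{(-1)^j\lambda^{1-j/2}}{j(j-1)}\sum_iY_i^j+O\Big(\lambda^{(1-m)/2}\sum_i|Y_i|^{m+1}\Big).\tag{18}$$

Since $\lambda\ge n^{1-\kappa}$, the last term is bounded in $L^{2k}$ when $m$ is large. Theorem 2 gives

$$n\|\mathbf H_n-E\mathbf H_n\|_{2k}\le C(1+n^{\kappa-\tau})^{1/2}\sqrt K.$$

For IID samples, the centered terms with $j\ge3$ are $o(\sqrt K)$ in $L^2$ by Theorem 2. The term $j=2$ has variance at least $cK$ by (17). So the IID variance of $n\mathbf H_n$ is at least $c'K$, which completes the proof. □

## 4. A PROCESS WITH REPEATED BLOCKS

Fix an integer $L\ge1$ and $0<\theta\le1/36$. Let $\{U_t\}$ be IID with density $f$. Independently, mark each integer with probability $\theta/L$. Define

$$X_t=\begin{cases}U_{t-L}&\text{if }[t-L,t)\text{ contains a mark},\\U_t&\text{otherwise}.\end{cases}\tag{19}$$

This process is stationary with marginal density $f$. An isolated mark makes it repeat its last $L$ values, and no $U_t$ is used more than twice.

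**Lemma 6.** *The process (19) has $\rho(1)\le3\sqrt\theta$, and $\rho(j)=0$ for $j>L$.*

*Proof.* The second claim holds because $X_t$ depends only on the marks and the $U_s$ in $[t-L,t]$.

Let $\xi$ be $\mathcal F_0$-measurable and $\xi'$ be $\mathcal G_0$-measurable, both centered with variance 1. Split the sample space into three events:

- $\Omega_1$: there is a mark in $[0,2L)$;
- $\Omega_2$: there is no mark in $[0,2L)$, but there is one in $(-L,0)$;
- $\Omega_3$: there is no mark in $(-L,2L)$.

The event $\Omega_1$ is independent of $\xi$. Hence $|E(\xi\xi';\Omega_1)|\le\mathbf P(\Omega_1)^{1/2}\le\sqrt{2\theta}$.

Outside $\Omega_1$, the variables $X_1,\dots,X_L$ use distinct $U_s$ with $s\le L$, and all later ones use $U_s$ with $s>L$. So, given $\Omega_1^c$, the law of $(X_t)_{t\ge1}$ does not depend on the marks in $(-L,0)$. This gives $E(\xi'^2;\Omega_2)\le\theta$, and therefore $|E(\xi\xi';\Omega_2)|\le\sqrt\theta$.

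Given $\Omega_3$, the variables $\xi$ and $\xi'$ are independent. Also $|E(\xi;\Omega_3)|=|E(\xi;\Omega_3^c)|\le\sqrt{3\theta}$, and likewise for $\xi'$. Hence $|E(\xi\xi';\Omega_3)|\le3\theta/(1-3\theta)$.

The three bounds add up to at most $3\sqrt\theta$. □

We combine independent processes of this kind at widely separated scales, a familiar device in examples of mixing sequences. We use the theorem of Csáki and Fischer (see Bradley, 2005, Section 5): if the $\sigma$-fields $\mathcal A_l\vee\mathcal B_l$ are independent, then $\rho(\bigvee_l\mathcal A_l,\bigvee_l\mathcal B_l)=\sup_l\rho(\mathcal A_l,\mathcal B_l)$.

*Proof of Theorem 1 (i).* Choose increasing integers $L_l$ with $L_l^br(L_l)\ge4^{l^2}$, and put $\theta_l=r(L_l)^2/36$. Let $X^{(l)}$, $l\ge1$, be independent processes (19) with parameters $(L_l,\theta_l)$. By Lemma 6, each has $\rho(j)\le r(j)$ for all $j$.

Independently, let $\{\iota_t\}$ be IID labels with $\mathbf P(\iota_t=l)=2^{-l}$, and put

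$$X_t=X_t^{(\iota_t)}.$$

This process is stationary with marginal density $f$. It has $\rho\le r$ by the Csáki–Fischer theorem.

Fix a large $l$, and write $L=L_l$ and $n=3L$. Let $\mathcal M$ be the $\sigma$-field generated by all marks and labels. Given $\mathcal M$, the sample consists of independent variables with density $f$, some number $T$ of which occur twice while the rest occur once. For $m=2,3$, therefore,

$$E(S_i^m|\mathcal M)=\{n+(2^m-2)T\}\,E\{\mathrm I_{A_i}(X_1)-p_i\}^m.\tag{20}$$

Let $\Omega'$ be the event that $X^{(l)}$ has no mark in $(-L,3L)$. Let $\Omega''$ be the event that it has exactly one mark there, lying in $[L,2L)$. Both have probability at least $\theta_l/2$.

Within $(0,n]$, the process $X^{(l)}$ has no repeated pair on $\Omega'$ and has $L$ repeated pairs on $\Omega''$. Each such pair appears in $X$ with probability $4^{-l}$, and the other levels are independent of the two events. Hence

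$$E(T|\Omega'')-E(T|\Omega')=4^{-l}L.\tag{21}$$

If the conditional means of a statistic $\xi$ on these two events differ by $\Delta$, then one of them is at least $|\Delta|/2$ away from $E\xi$. By Jensen's inequality,

$$E|\xi-E\xi|^{2k}\ge(\theta_l/2)\,|\Delta/2|^{2k}.\tag{22}$$

In Setting A, take $1/h=\lfloor n^{1-\delta}\rfloor$ and $B=\{i:1\le\lambda_i\le2\}$. By the tail condition, $K=|B|\asymp n^\kappa$. The last factor in (20) is at least $p_i/2$, so (21) gives $\Delta\ge4^{-l}K/3$ for both $Z_1$ and $Z_2$. Also $E_{\rm I}|Z|^{2k}\le CK^k$, by (16) for IID samples.

In Setting B, put $K=1/h$. Given $\mathcal M$, each $S_i$ is a sum of independent centered variables bounded by 2, with total variance at most $2\lambda$. Hence $E(|Y_i|^3|\mathcal M)\le C$. By (20) and (18) with $m=2$,

$$E(-n\mathbf H_n|\mathcal M)=\tfrac12(K-1)(1+2T/n)+O(K\lambda^{-1/2}).$$

Since $L\ge4^{l^2/b}$, we have $\lambda^{-1/2}=o(4^{-l})$. So $\Delta\ge4^{-l}K/4$ for the statistic $-n\mathbf H_n$. Its $2k$-th central moment for IID samples is at most $CK^k$, as shown in Section 3.

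In both settings, (22) yields

$$R_{n,k}\ge c\,4^{-2kl}\,r(L)^2\,n^{k\kappa}\ge c\,4^{2l^2-2kl}\,n^{k\kappa-2b},$$

with $c>0$ independent of $l$. Let $l\to\infty$. □

## 5. DISCUSSION

Geometric $\rho$-mixing, the case singled out by Lim (2007), gives both of his moment requirements. A polynomial rate always gives the requirement for single cells, by Lemma 1. It never guarantees the requirement for $Z_1$ and $Z_2$ at all orders.

The example limits this route to $\sqrt n$-consistency, but it does not refute the expansion that Lim conjectures. Indeed, Jensen's inequality gives

$$ED_n\le\sum_ip_i\log\big(1+\operatorname{Var}(N_i)/\lambda_i^2\big).$$

Under (3) with any $a>0$ we have $\operatorname{Var}(N_i)\le C\lambda_i$, so $ED_n=O((nh)^{-1+1/\alpha})$ in Setting A. The size of the remainder thus needs very little mixing. Setting B shows that its concentration about the mean at the IID scale can need much more.

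Three questions are not settled here. At the boundary $a=k\kappa/2$ we have $R_{n,k}=O(n^\epsilon)$ for every $\epsilon>0$, but we do not know whether $R_{n,k}$ is bounded. In Setting A we treat $Z_1$ and $Z_2$ but not the central moments of $D_n$, because (18) is of no use for cells with bounded expected counts. Finally, the general bound $\rho\le2\phi^{1/2}$ shows that $\phi(j)=O(j^{-c})$ with $c>k\kappa$ suffices for $R_{n,k}=O(1)$. We do not claim that this $\phi$-mixing rate is sharp.
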